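# Optimal Convergence Rates for Derivative Estimation in Bounded Monotone Simulations when SPA Applies but Is Not Computed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed perturbation analysis (SPA) estimates a derivative at rate $n^{-1/2}$, once some of the random inputs have been integrated out by hand. We ask what can be achieved when this integral is not available and one can only run the original program $n$ times, at inputs of one's choice. Suppose that SPA applies after integrating out $k$ uniforms. Suppose also that the output is bounded, monotone in those uniforms and Lipschitz in mean with respect to the parameter, and that its expectation has a Lipschitz second derivative. The minimax root mean square error then has exact order $n^{-(2k+2)/(5k+4)}$. For binary outputs, $k$ is replaced by $k-1$, except that $k=1$ gives $(\log n/n)^{1/2}$. On these classes, no design fixed in advance improves on the classical rate $n^{-2/5}$. We also obtain the exact order when the expectation and the conditional expectation have other degrees of smoothness. The minimax rate is $n^{-1/2}$ if and only if the conditional expectation is assumed to have more than $1+k/2$ derivatives in mean square, again with $k-1$ in place of $k$ for binary outputs.

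**Keywords:** Simulation; derivative estimation; smoothed perturbation analysis; finite differences; common random numbers; minimax rates

## 1. Introduction

L'Ecuyer and Perron (1990, 1994) proved that finite differences with common random numbers (FDC) converge at rate $n^{-1/2}$ under the usual sufficient conditions for infinitesimal perturbation analysis (IPA). The analyst can therefore skip the differentiation of the sample path. When the output jumps as a function of the parameter, IPA generally fails, and central FDC slows down to $n^{-2/5}$ (Glynn 1989). The standard remedy is SPA, which integrates out some of the inputs before differentiating (Gong and Ho 1987, Fu and Hu 1997). The theorem of L'Ecuyer and Perron covers SPA as well, but the differences must then be taken on the conditional expectation. This saves the differentiation and leaves the integration, which has to be worked out for each model.

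We ask whether the integration can be skipped too. Suppose we know that SPA applies, but we can only run the unsmoothed program. How much of the gap between $n^{-2/5}$ and $n^{-1/2}$ can be recovered?

We determine the minimax rate, up to constant factors, for bounded programs that are monotone in the $k$ hidden uniforms and Lipschitz in mean in the parameter. With the smoothness usually assumed for central differences, the exponent is $(2k+2)/(5k+4)$. This expression equals $1/2$ at $k=0$ and $4/9$ at $k=1$, and tends to $2/5$. The rates of L'Ecuyer and Perron and of Glynn are thus the two ends of one scale. Extra smoothness of the conditional expectation makes up for the missing integral, at a price of half a derivative per hidden uniform. The upper bounds are attained by finite differences in which the hidden uniforms are chosen adaptively. The lower bounds hold for all estimators, including those that choose every input adaptively.

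The closest earlier methods smooth numerically. Bayer, Ben Hammouda, and Tempone (2020) and Lakshtanov (2026) locate a discontinuity by root finding along one direction. They use the smooth function that defines the discontinuity, which our estimators cannot see. Our treatment of a binary output with one hidden uniform borrows their idea. Burgos and Giles (2011) replace a conditional expectation by path splitting in diffusion models. Lam, Li, and Zhang (2020) and Li, Lam, and Peng (2026) study minimax properties and tuning of finite differences based on noisy function values, without control of the random inputs. We know of no earlier minimax result for the question above.

Several of our tools are standard. Adaptive stratification of monotone functions is due to Novak (1992) in one variable; see Papageorgiou (1993) for several variables. Multilevel sampling comes from Heinrich and Sindambiwe (1999) and Giles (2008), and its unbiased form from Rhee and Glynn (2015). The lower bounds use Le Cam's method with two priors (Tsybakov 2009).

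Section 2 gives the framework and the basic estimator. Section 3 derives the convergence rates and Section 4 proves that they are optimal. Section 5 applies the results to the two discontinuous examples of L'Ecuyer and Perron. [The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the parameters $k,p,r,L$ defined below.]

## 2. SPA and finite-difference derivative estimation

Let $\Theta=[-1,1]$, and let $\Omega=[0,1]^s$, $1\le s\le\infty$, carry the uniform distribution. A *program* is a Borel function
$$h:\Theta\times\Omega\times[0,1]^k\to[0,1],\qquad k\ge1 .$$
SPA retains $\omega\in\Omega$ and integrates out the *hidden* inputs $v\in[0,1]^k$. Put
$$\bar h(\theta,\omega)=\int h(\theta,\omega,v)\,dv,\qquad \alpha(\theta)=E[\bar h(\theta,\omega)].$$
The quantity to be estimated is $\alpha'(0)$. A *run* is one evaluation of $h$ at a chosen point $(\theta,\omega,v)$. An estimator $Y_n$ makes at most $n$ runs. It may randomize, and may choose each point in the light of earlier outputs.

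For $b\ge1$, let $\ell=\lceil b\rceil-1$. For a function $f$ from $\Theta$ to $\mathbb R$ or to $L^2(\Omega)$, let $\|f\|_b$ be the largest of the suprema of the norms of $f,\dots,f^{(\ell)}$ and the Hölder constant of order $b-\ell$ of $f^{(\ell)}$. Fix $L\ge1$, $p\ge1$, and $1\le r\le p+1$.

ASSUMPTION A1. For almost all $\omega$, $\bar h(\cdot,\omega)$ is continuous, and differentiable outside a countable set, with $|\bar h'(\theta,\omega)|\le\Gamma(\omega)$ and $E[\Gamma^2]\le L^2$. ∎

ASSUMPTION A2. (a) The function $h$ is nondecreasing in each coordinate of $v$. (b) For all $\theta,\theta'$,
$$E\int|h(\theta,\omega,v)-h(\theta',\omega,v)|\,dv\le L|\theta-\theta'|.\qquad ∎$$

ASSUMPTION A3. One has $\|\alpha\|_{p+1}\le L$, and $\|\bar h\|_r\le L$ as a function with values in $L^2(\Omega)$. ∎

A1 is the condition A1(2) of L'Ecuyer and Perron, applied to $\bar h$. It is what we mean by saying that SPA applies. It implies $\|\bar h\|_1\le L$, so $r=1$ adds nothing to it. An input in which $h$ decreases is handled by replacing $v_i$ by $1-v_i$. A2(b) gives the $O(1/c)$ variance assumed by Glynn for a difference quotient of step $c$, and it follows from A3 when $h$ is monotone in $\theta$. The values $p=1$ and $p=2$ are the usual settings for forward and central differences.

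Let $\mathcal H_k(r)$ be the class of programs that satisfy A1–A3, and let $\mathcal I_k(r)$ be the subclass with values in $\{0,1\}$. We treat the two together by setting
$$d=k\ \text{ for }\mathcal H_k(r),\qquad d=k-1\ \text{ for }\mathcal I_k(r).$$
The minimax error over the class under consideration is
$$e_n=\inf_{Y_n}\ \sup_h\ \big(E[(Y_n-\alpha'(0))^2]\big)^{1/2}.$$

Our estimators integrate a *difference* of two outputs over the hidden inputs. The factor $\int|f-g|$ in the next lemma is the gain from using common random numbers.

LEMMA 1. *Let $f,g:[0,1]^k\to[0,1]$ be nondecreasing in each coordinate, and let $m$ be a power of two. Put $d=k$, or $d=k-1$ if $f$ and $g$ are known to be binary. There is an unbiased estimator of $\int(f-g)$, bounded by 1 in absolute value, with variance at most*
$$m^{-d-1}\int|f-g|. \tag{1}$$
*It uses at most $Cm^d$ evaluations if $d\ge1$, and at most $C\log(2m)$ if $d=0$.*

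PROOF. Divide $[0,1]^k$ into $m^k$ equal cubes. For a cube $Q$, let $w_Q$ be the value of $f+g$ at its upper corner minus the value at its lower corner. The cubes form at most $km^{k-1}$ chains parallel to the main diagonal, and the $w_Q$ telescope along each chain. Hence
$$\sum_Q w_Q\le 2km^{k-1}. \tag{2}$$
On $Q$, the function $D=f-g$ takes its values in an interval of length $w_Q$. If $a$ is the point of that interval nearest to zero, then $|D-a|\le\min(w_Q,|D|)$. Under uniform sampling in $Q$, we therefore have $\mathrm{Var}_Q(D)\le w_QE_Q|D|$.

In the general case, evaluate $f$ and $g$ at the grid points. Then sample $D$ at $n_Q=1+\lfloor mw_Q\rfloor$ independent uniform points of each $Q$. By (2), this takes at most $Cm^k$ evaluations. The stratified estimator has variance
$$m^{-2k}\sum_Q\frac{\mathrm{Var}_Q(D)}{n_Q}\le m^{-2k-1}\sum_QE_Q|D|=m^{-k-1}\int|D|.$$

In the binary case, start from the unit cube and subdivide dyadically, down to side $1/m$, only those cubes with $w_Q>0$. On the other cubes, $D$ is constant and known. By (2), at most $2k\,2^{i(k-1)}$ cubes of side $2^{-i}$ have $w_Q>0$, which gives the stated cost. Sample one point in each such cube of side $1/m$. Since $D^2=|D|$, the variance is at most $m^{-2k}\sum_QE_Q|D|=m^{-k}\int|D|$. ∎

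Let $\kappa=\lceil p\rceil$. Choose $a_1,\dots,a_\kappa$ so that
$$D_cf=\frac1c\sum_{i=1}^{\kappa}a_i\,[f(ic/\kappa)-f(0)]$$
equals $f'(0)$ for every polynomial of degree at most $\kappa$. This is a Vandermonde system. Write $\|\cdot\|$ for the norm of $L^2(\Omega)$. By Taylor's formula and A3, whenever the steps are at most 1,
$$|D_c\alpha-\alpha'(0)|\le Cc^p,\qquad \|D_c\bar h\|\le C,\qquad \|D_c\bar h-D_{2c}\bar h\|\le Cc^{r-1}. \tag{3}$$

Define $Z(c,m)$ as follows. Draw $\omega$, and in $D_c\bar h(\cdot,\omega)$ replace each difference by an independent estimator from Lemma 1. By (1) and A2(b),
$$E[Z(c,m)\mid\omega]=D_c\bar h,\qquad E\big[\mathrm{Var}(Z(c,m)\mid\omega)\big]\le \frac{C}{c\,m^{d+1}}. \tag{4}$$

## 3. Convergence rates

Put $\gamma=(d+2-2r)/(d+1)$ and
$$R(n)=\begin{cases}
n^{-p/(2p+\gamma)} & \text{if } r<1+d/2;\\
n^{-1/2}\log n & \text{if } r=1+d/2 \text{ and } d\ge1;\\
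n^{-1/2}(\log n)^{1/2} & \text{if } r=1 \text{ and } d=0;\\
n^{-1/2} & \text{if } r>1+d/2.
\end{cases} \tag{5}$$
Table 1 gives the exponents for $r=1$.

| | $d=0$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $p=1$ | 1/2 | 2/5 | 3/8 | 4/11 | 1/3 |
| $p=2$ | 1/2 | 4/9 | 3/7 | 8/19 | 2/5 |

Table 1: Exponents of $1/n$ for $r=1$. The column $d=0$ has an extra factor $(\log n)^{1/2}$.

THEOREM 1. *For both $\mathcal H_k(r)$ and $\mathcal I_k(r)$, one has $e_n\le CR(n)$ for all large $n$.*

PROOF. Let $0<\delta<1/2$ be a target accuracy. Put $c_j=2^{-j}$, and let $J$ be the least integer with $c_J^p\le\delta$. Let $m_j$ be the least power of two that is at least $c_j^{-(2r-1)/(d+1)}$.

Suppose first that $r=1$. By (3) and (4), $Z(c_J,m_J)$ has bias at most $C\delta$ and second moment at most $C$. The average of $\lceil\delta^{-2}\rceil$ independent copies has root mean square error at most $C\delta$. It uses at most $C\delta^{-2-\gamma/p}$ runs if $d\ge1$, and at most $C\delta^{-2}\log(1/\delta)$ if $d=0$.

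Now let $r>1$. Put $Z_0=Z(1,1)$ and $Z_j=Z(c_j,m_j)-Z(c_{j-1},m_j)$ for $j\ge1$, with the same $\omega$ in both terms. By (3), (4), and Lemma 1,
$$E[Z_j^2]\le Cc_j^{2r-2},\qquad \text{and $Z_j$ uses at most } Cc_j^{2-2r-\gamma}\text{ runs}. \tag{6}$$
For $d=0$, the cost is at most $C(j+1)$. In that case we redefine $\gamma=1-r<0$, and (6) again holds.

Let $\Sigma=\sum_{j\le J}c_j^{-\gamma/2}$. For each $j\le J$, average
$$N_j=\lceil\delta^{-2}\,\Sigma\, c_j^{2r-2+\gamma/2}\rceil$$
independent copies of $Z_j$, and add these independent averages. The sum has mean $D_{c_J}\alpha$ and variance at most $C\delta^2$. Since $r-1\le p$, we have $c_j^{2-2r}\le C\delta^{-2}$. The number of runs is thus at most
$$C\delta^{-2}\Sigma^2+C\delta^{-2}\sum_{j\le J}c_j^{-\gamma}\le C\delta^{-2}\Sigma^2 .$$
Finally, $\Sigma^2$ is of order $\delta^{-\gamma/p}$, $\log^2(1/\delta)$, or $1$, according as $\gamma$ is positive, zero, or negative. In every case, taking $\delta$ to be a large multiple of $R(n)$ keeps the cost below $n$. ∎

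COROLLARY 1. *If $r>1+d/2$, there is an unbiased estimator of $\alpha'(0)$, based only on runs of $h$, whose variance and expected number of runs are at most $C$.*

PROOF. Here $2-2r\le\gamma<0$. Draw $j\ge0$ with probability $\pi_j$ proportional to $c_j^{2r-2+\gamma/2}$, and return $Z_j/\pi_j$. By (6), the second moment and the expected cost are both at most $C\sum_jc_j^{-\gamma/2}<\infty$. The mean is $\sum_jE[Z_j]=\alpha'(0)$. ∎

It is not always evident which inputs should be hidden. In the third example of L'Ecuyer and Perron, hiding an interarrival time fails, while hiding a service time works. For $r=1$, this choice can be automated.

COROLLARY 2. *Let $s<\infty$ and let $h$ be nondecreasing in all its $s+k$ random inputs. Suppose that some unknown choice of $k$ hidden inputs puts $h$ in $\mathcal H_k(1)$, or in $\mathcal I_k(1)$. Then the corresponding rate $R(n)$ is still attained, with a constant that also depends on $s$.*

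PROOF. For each set $I$ of $k$ inputs, let $Z_I$ be the estimator $Z(c_J,m_J)$ that hides $I$. All these estimators have the same mean and the same cost bound, and $Z_I^2\le Cc_J^{-2}$. Put $w_I=E[Z_I^2]$. One set $I^*$ has $w_{I^*}\le C$.

Estimate each $w_I$ by the average $\hat w_I$ of $N=\lceil\delta^{-2}\rceil$ pilot values, and let $\hat I$ minimize $\hat w_I$. Since $p\ge1$, we have $Nc_J^2\ge1/4$. Chernoff's bound gives $P(\hat w_I\le w_I/2)\le e^{-w_I/C}$. Therefore
$$E[w_{\hat I}]\le 2E[\hat w_{I^*}]+\sum_Iw_Ie^{-w_I/C}\le C .$$
The average of $N$ fresh copies of $Z_{\hat I}$ has root mean square error at most $C\delta$. ∎

## 4. Optimality of the rates

THEOREM 2. *For both $\mathcal H_k(r)$ and $\mathcal I_k(r)$, one has $e_n\ge R(n)/C$ for all large $n$.*

After some preliminaries, the proof treats the four cases of (5) in Sections 4.1–4.3. Throughout, $n$ is large, and divergence means Kullback–Leibler divergence.

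LEMMA 2. *Let $a\in\mathbb R$ and $\Delta>0$. For $\sigma=\pm1$, let $h^\sigma$ be a random program which, with probability at least $7/8$, belongs to the class and satisfies $\sigma(\alpha'(0)-a)\ge\Delta$. Suppose that for every deterministic strategy with $n$ runs, the divergence between the two laws of the outputs is at most $1/8$. Then $e_n\ge\Delta/2$.*

PROOF. Condition on the estimator's own randomization. By Pinsker's inequality, the two laws of $Y_n$ are within $1/4$ in total variation. Hence $P(\sigma(Y_n-a)\le0)\ge3/8$ for one of the signs. Some program of the class then has $P(|Y_n-\alpha'(0)|\ge\Delta)\ge1/4$. ∎

We use three conventions.

*Binary outputs.* From a program $h$ with $d\ge0$ hidden inputs, form the binary program
$$\tilde h=\mathbf 1\{v_{d+1}\ge1-h(\theta,\omega,v_1,\dots,v_d)\}. \tag{7}$$
It has the same conditional expectation and the same left side in A2(b). It satisfies A2(a) if $h$ does, and one run of $h$ answers one run of $\tilde h$. Except for the case $r=1$, $d=0$, it therefore suffices to construct real-valued programs with $d$ hidden inputs.

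*Parts.* We split $\Omega$ into $N$ sets of equal measure, called parts. Each part receives an independent copy of a random function $g(\theta,v)$ whose law depends on $\sigma$. The program is $h=\lambda g$, where $\lambda>0$ is a small constant. It is enough to check that $g$ is nonnegative, bounded by $C$, and satisfies A1–A3 with $C$ in place of $L$.

These checks involve only finitely many averages over $\omega$. For fixed $n$ and large $N$, with probability at least $7/8$, the averages are as close as we like to their expectations under the law of $g$. We therefore compute with those expectations, and write $\alpha_g(\theta)=E[\bar g(\theta)]$. Our divergence bounds do not depend on $N$.

*Marks.* For $0<\eta\le1/2$, a $\rho$-mark is a variable $\xi$ with
$$P(\xi=\pm1)=\rho(1\pm\sigma\eta)/2,\qquad P(\xi=0)=1-\rho.$$
The divergence between its two laws is $\rho\eta\log\frac{1+\eta}{1-\eta}\le4\rho\eta^2$.

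Finally, fix a nondecreasing $C^\infty$ function $S$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, with $S(0)=1/4$ and $S'(0)>0$. Put $\psi=S(1-S)$ and $A=\max S'$. Then $0\le\psi\le1/4$, $|\psi'|\le S'$, and $\psi'(0)>0$. Both $S+\psi$ and $S-\psi$ are nondecreasing with values in $[0,1]$. For $f=S$ or $\psi$, $0<c\le1$, and $b\in\{r,p+1\}$,
$$\|cf(\cdot/c)\|_b\le Cc^{1-b}. \tag{8}$$

### 4.1. The cases without a logarithm

For $r>1+d/2$, take $g=(2+\xi)(\theta+1)$ with a 1-mark $\xi$ and $\eta=(32n)^{-1/2}$. Each run reveals at most one mark, so the divergence is at most $1/8$. Since $\alpha_g'(0)=2+\sigma\eta$, Lemma 2 gives $e_n\ge n^{-1/2}/C$.

Now let $r<1+d/2$, so that $d\ge1$ and $\gamma>0$. Put
$$c=(64n)^{-1/(2p+\gamma)},\qquad \eta=c^p,\qquad m=\lceil c^{-(2r-1)/(d+1)}\rceil,\qquad \rho=mc .$$
Then $\rho\le2c^\gamma\le1$ and $\rho m^d\ge c^{2-2r}$. Divide $[0,1]^d$ into $m^d$ equal cubes, indexed by $q\in\{0,\dots,m-1\}^d$, and give them independent $\rho$-marks $\xi_q$. For $v$ in cube $q$, define
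$$g(\theta,v)=\frac1m\sum_{i=1}^dq_i+\frac1m\big[|\xi_q|S(\theta/c)+\xi_q\psi(\theta/c)\big]+A(\theta+1)-cS(\theta/c). \tag{9}$$
This is a staircase on which a small random fraction of the steps rise as $\theta$ crosses $[-c,c]$.

The bracket lies in $[0,1]$, and the first term increases by at least $1/m$ on passing to a higher cube. So $g$ is nondecreasing in $v$. It is also nondecreasing in $\theta$, and $0\le g\le d+2A$. Integration over $v$ gives
$$\bar g(\theta)=\text{const}+A(\theta+1)+c\,[XS(\theta/c)+W\psi(\theta/c)],$$
where
$$X=\frac1{\rho m^d}\sum_q(|\xi_q|-\rho),\qquad W=\frac1{\rho m^d}\sum_q\xi_q .$$
We have $E[X]=0$ and $E[W]=\sigma\eta$. Both second moments are at most $(\rho m^d)^{-1}+\eta^2\le2c^{2r-2}$. Thus A1 holds with $\Gamma=A(1+|X|+|W|)$, and (8) gives $\|\bar g\|_r\le C$ and $\|\alpha_g\|_{p+1}\le C$. A2(b) follows from monotonicity in $\theta$.

A run is determined by one mark, and marks not yet seen are independent of the past. By the chain rule, the divergence is at most $4n\rho\eta^2\le8nc^{2p+\gamma}=1/8$. Since $\alpha_g'(0)=A+\sigma\eta\psi'(0)$, Lemma 2 gives $e_n\ge c^p/C$, as required.

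### 4.2. A binary output with one hidden input

Let $r=1$ and $d=0$. For an integer $M$, put $c=1/M$ and
$$g(\theta)=cT+A(\theta+1)+c\,\xi\,\psi(\theta/c). \tag{10}$$
Here $T$ is uniform on $\{1,\dots,M\}$ and $\xi$ is an independent 1-mark. The program is $\mathbf 1\{v\ge1-\lambda g\}$. We have $0\le g'\le2A$, so by (8) the assumptions hold provided that $\eta\le c^p$. Again $\alpha_g'(0)=A+\sigma\eta\psi'(0)$.

A run tells whether $T+\xi\psi(\theta/c)\ge x$, for a number $x$ determined by $(\theta,v)$. Let $t$ be an integer nearest to $x$. We give the strategy one of four answers: $T<t$; $T>t$; $T=t$ and $\xi=1$; or $T=t$ and $\xi=-1$. Since $|\psi|<1/2$, the answer determines the output.

Let $K$ be the number of parts whose mark is revealed. Conditioning on all the variables $T$ shows that the divergence is at most $4\eta^2E[K]$. There are at most $4^n$ strings of answers. Each string determines $K$ and specifies $T$ in $K$ distinct parts, so its probability is at most $M^{-K}$. Hence $E[M^K]\le4^n$, and Jensen's inequality gives
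$$E[K]\le n\log4/\log M .$$
Take $M=\lceil n^{1/(4p)}\rceil$ and $\eta^2=\log M/(32n\log4)$. Then $\eta\le c^p$ for large $n$, and the divergence is at most $1/8$. Lemma 2 gives $e_n\ge(\log n/n)^{1/2}/C$.

### 4.3. The critical smoothness

Let $d\ge1$ and $r=1+d/2$. We build a program whose derivative is a sum of about $\log n$ contributions, each of order $n^{-1/2}$. The difficulty is to keep a single run from carrying information on all of them at once.

*Construction.* Put $\eta=n^{-1/2}/30$ and $J=\lfloor(\log_2n)/(8p)\rfloor$. In this subsection, $J\le i\le j\le2J$ and $u=j-i+1$. Let $c_j=2^{-j}$ and $M_j=2^{jd}=c_j^{2-2r}$. Note that
$$\eta\le n^{-1/4}\le c_j^p\le c_j^{r-1}.$$

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Define
$$\chi_j(\theta)=\theta\chi(\theta/c_j),\qquad \chi_{2J+1}=0,\qquad \beta_j=\chi_j-\chi_{j+1}.$$
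For $j<2J$, the function $\beta_j$ vanishes unless $c_j/4<|\theta|<c_j$. At any $\theta$, at most two of the $\beta_j$ are nonzero. Also $|\beta_j|\le c_j$ and $\sum_j|\beta_j'|\le C$.

The following random objects are independent:

- normal variables $\zeta_i$ with mean $\sigma\eta$ and variance $1/M_i$;
- uniformly random sets $\mathcal A_{ij}$, each consisting of $K_{ij}=\lceil M_iu^{-6}\rceil$ of the $M_i$ dyadic cubes of side $c_i$;
- standard normal variables $z_{ijQ}$.

For large $n$, we have $K_{ij}\le2M_iu^{-6}$. Let $\bar z_{ij}$ be the average of $z_{ijQ}$ over $Q\in\mathcal A_{ij}$, and put
$$x_{ijQ}=\zeta_i+u^{-2}(z_{ijQ}-\bar z_{ij}),\qquad Q\in\mathcal A_{ij}.$$
These variables average exactly to $\zeta_i$. For fixed $i$ and $j$, the eigenvalues of their covariance matrix are $u^{-4}$ and $K_{ij}/M_i$, both at most $2u^{-4}$.

Let $[x]$ denote $x$ truncated to $[-1,1]$. Fix a nonnegative Lipschitz function $\phi$ on the unit cube, with integral 1 and vanishing on the boundary. Let $\phi_Q$ be its copy on $Q$, so that $\int\phi_Q$ is the volume of $Q$. Define
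$$F_{ij}(v)=\frac{M_i}{K_{ij}}\sum_{Q\in\mathcal A_{ij}}[x_{ijQ}]\,\phi_Q(v),\qquad
g(\theta,v)=B\Big(1+\sum_{l=1}^dv_l\Big)+\sum_j\beta_j(\theta)\sum_{i\le j}F_{ij}(v).$$

*Assumption A2.* The supremum of $|\beta_jF_{ij}|$ and its Lipschitz constant in $v$ are at most $Cu^62^{-u}$. This is summable in $u$, and only two indices $j$ contribute at each $\theta$. For a large constant $B$, the function $g$ is therefore nonnegative, bounded, and nondecreasing in $v$. Moreover,
$$E\int|F_{ij}|\,dv\le\eta+\sqrt2\,u^{-2},$$
so $E\int|\partial_\theta g|\,dv\le C$. This gives A2(b).

*Assumptions A1 and A3.* Write $\int F_{ij}=\zeta_i+\varepsilon_{ij}$, where $\varepsilon_{ij}$ is the average of $[x_{ijQ}]-x_{ijQ}$ over $\mathcal A_{ij}$. The function $[x]-x$ is odd, with derivative $-\mathbf 1\{|x|>1\}$. A normal variable with mean in $[-1/2,1/2]$ and variance at most $2u^{-4}$ leaves $[-1,1]$ with probability at most $\tau_u=2e^{-u^4/16}$. Hence $|E[\varepsilon_{ij}]|\le\eta\tau_u$.

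The Gaussian Poincaré inequality bounds $\mathrm{Var}f(x)$ by $E|\nabla f(x)|^2$ times the largest eigenvalue of the covariance of $x$. It gives
$$\mathrm{Var}(\varepsilon_{ij})\le2u^{-4}\tau_u/K_{ij}\le2u^2\tau_u/M_i .$$
Thus $\|\varepsilon_{ij}\|\le Cu\sqrt{\tau_u}\,c_i^{r-1}$. Put $\varepsilon_j=\sum_{i\le j}\varepsilon_{ij}$. Since $c_i=2^{u-1}c_j$ and $\tau_u$ decreases faster than any exponential,
$$\bar g=\text{const}+\sum_j(\zeta_j\chi_j+\varepsilon_j\beta_j),\qquad \|\zeta_j\|+\|\varepsilon_j\|\le Cc_j^{r-1}. \tag{11}$$
As $r>1$, A1 holds with $\Gamma=C\sum_j(|\zeta_j|+|\varepsilon_j|)$.

Let $\ell=\lceil r\rceil-1\ge1$. For $l\le\ell$, the $l$-th derivative of the sum in (11) has norm at most $C\sum_jc_j^{r-l}\le C$. The derivatives of order $\ell+1\ge2$ of $\chi_j$ and $\beta_j$ vanish unless $c_j/4<|\theta|<c_j$. So $\|\bar g^{(\ell+1)}(\theta)\|\le C|\theta|^{r-\ell-1}$. Integrating this bound shows that $\bar g^{(\ell)}$ is Hölder of order $r-\ell$, and hence $\|\bar g\|_r\le C$.

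Next, $\alpha_g=\text{const}+\sum_j\mu_j\beta_j$, where $\mu_j=\sum_{i\le j}E\int F_{ij}$. For a normal variable $x$, the derivative of $E\big[[x]\big]$ with respect to the mean is $P(|x|<1)$. This lies between $1/4$ and 1 when the mean is in $[-1/2,1/2]$ and the variance is at most 2. Therefore $\eta/4\le\sigma E\int F_{ij}\le\eta$. It follows that
$$\|\alpha_g\|_{p+1}\le C+CJ^2\eta\,c_{2J}^{-p}\le C,\qquad \sigma\alpha_g'(0)=\sigma\mu_{2J}\ge J\eta/4. \tag{12}$$

*Divergence.* We give the strategy more than the output. At a run $(\theta,\omega,v)$, consider each $j$ with $\beta_j(\theta)\ne0$ and each $i\le j$. In the part containing $\omega$, we *inspect* the cube $Q$ of side $c_i$ that contains $v$. That is, we tell whether $Q\in\mathcal A_{ij}$ and, if so, reveal $x_{ijQ}$. These answers determine the output.

Condition on all the sets $\mathcal A_{ij}$. The strategy then observes coordinates of a Gaussian vector whose covariance does not depend on $\sigma$. For a fixed set $O$ of coordinates, let $D(O)$ be the divergence between their two laws. The conditional divergence of a new coordinate does not depend on the values already seen, and it equals the increment of $D$. By the chain rule, the total divergence is at most $E[D(O)]$, where $O$ is now the random set of revealed coordinates.

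By independence, $D(O)$ is a sum over the parts and the indices $i$. Changing $\sigma$ shifts every coordinate by $2\eta$. Each term of the sum is at most half the squared length of any shift of the underlying standard normals that has this effect on the revealed coordinates. We use two such shifts. Let $n_{ij}$ be the number of revealed coordinates with indices $i,j$ in the part.

- Shifting $\zeta_i$ gives the bound $2\eta^2M_i$.
- Suppose that $n_{ij}\le K_{ij}/2$ for all $j$. Shift the $z_{ijQ}$ of the revealed cubes by $2\eta u^2$, and those of equally many unrevealed cubes of $\mathcal A_{ij}$ by $-2\eta u^2$. This leaves $\bar z_{ij}$ unchanged and gives the bound $4\eta^2\sum_ju^4n_{ij}$.

Let $q$ be the number of runs in a given part. Let $H_{ij}$ be the number of members of $\mathcal A_{ij}$ among the first $\lfloor M_i/16\rfloor$ distinct cubes inspected there for the pair $(i,j)$. If $M_i>16q$, then $n_{ij}=H_{ij}$. Also, the $M_i$ that are at most $16q$ sum to at most $32q$. The part therefore contributes at most
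$$64\eta^2q+4\eta^2\sum_{i,j}u^4H_{ij}+2\eta^2\sum_{i,j}M_i\,\mathbf 1\{H_{ij}>K_{ij}/2\}. \tag{13}$$

Given the past answers, the undiscovered members of $\mathcal A_{ij}$ are uniformly distributed among the uninspected cubes. Each inspection counted in $H_{ij}$ thus succeeds with conditional probability at most $16K_{ij}/(15M_i)\le3u^{-6}$. So a run increases $\sum u^4H_{ij}$ by at most $2\sum_u3u^{-2}<10$ in expectation.

In a visited part, $H_{ij}$ is dominated by a binomial variable of mean at most $K_{ij}/15$. Hence
$$P(H_{ij}>K_{ij}/2)\le(2e/15)^{K_{ij}/2}\le2^{-K_{ij}/2}.$$
Since $K_{ij}\ge2^J(J+1)^{-6}$ and $M_i\le2^{2Jd}$, we have $\sum_{i,j}M_i2^{-K_{ij}/2}\le1$ for large $n$.

At most $n$ parts are visited. Summing (13) over them bounds the divergence by $(64+40+2)n\eta^2<1/8$. By (12) and Lemma 2, $e_n\ge J\eta/C\ge n^{-1/2}(\log n)/C$. This completes the proof of Theorem 2. ∎

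### 4.4. Adaptation and monotonicity are both needed

Call an estimator *nonadaptive* if all its points are chosen, possibly at random, before any output is seen. This covers FDC, and also its stratified, quasi-Monte Carlo, and multilevel versions with prescribed points.

THEOREM 3. *For every $k\ge1$, and for both real and binary outputs, the minimax error has exact order $n^{-p/(2p+1)}$ in each of the following situations:*

*a) $r=1$, and only nonadaptive estimators are allowed;*

*b) all estimators are allowed, but A2(a) is dropped. This holds for every $r$, and even if $\bar h=\alpha$, so that SPA has zero variance.*

PROOF. By A2(b) and $0\le h\le1$, the ordinary quotient $D_ch$ at a uniform point $(\omega,v)$ has second moment at most $C/c$. Its bias is at most $Cc^p$. Averaging with $c=n^{-1/(2p+1)}$ gives both upper bounds.

For (a), use the binary program built from (10), which belongs to all the classes with $r=1$. Take $M=\lceil(32n)^{1/(2p+1)}\rceil$ and $\eta=c^p$. A point fixed in advance has $T=t$ with probability at most $1/M$. So $E[K]\le nc$, and the divergence is at most $4nc^{2p+1}\le1/8$.

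For (b), use (9) with $m=1$, $\rho=c=(32n)^{-1/(2p+1)}$, and $\eta=c^p$, and apply (7) to make the output binary. The divergence is again at most $1/8$, and $\|\alpha_g\|_{p+1}\le C$. Generate all the random inputs of this program from the single hidden input $v_1$, by a measure-preserving Borel map. Then $\bar h=\alpha$, so A1 and A3 hold, and A2(b) follows from monotonicity in $\theta$. Lemma 2 applies in both cases. ∎

## 5. Examples

In both examples, $\theta$ ranges over a compact interval of $(0,\infty)$ centered at the point of interest, and this interval is rescaled to $\Theta$. The numbers below are computed from formulas; we report no experiments.

### 5.1. An exponential race

Let $E_1$ be exponential with mean 1, and let $h=\mathbf 1\{\theta E_1<-\ln(1-v)\}$. This is the second example of L'Ecuyer and Perron, with $\alpha(\theta)=1/(1+\theta)$. The output is binary and monotone in $v$ and in $\theta$, so $d=0$. The function $\bar h=e^{-\theta E_1}$ has bounded derivatives of all orders. Corollary 1 thus gives an unbiased estimator, with finite variance and finite expected cost, that sees only the winner of each race.

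A single level already shows the gain. At $\theta=1$, SPA has variance $5/432\approx0.01157$. Apply Lemma 1 to the central difference with step $c$. By (1), the variance is at most
$$\frac{2}{3(9-4c^2)}-\frac1{(4-c^2)^2}+\frac1{2cm(4-c^2)},$$
and at most $4\log_2m+8$ runs are used. For $c=2^{-7}$ and $m=2^{17}$, this is a variance below $0.0117$ for at most 76 runs. Ordinary central FDC with the same step has the same bias and a variance of about $15.9$, for two runs. The product of variance and cost falls from about 32 to less than $0.9$.

### 5.2. Long system times in an M/M/1 queue

Consider an initially empty queue with interarrival times $A_l$ and service times $\theta E_l$, where the $A_l$ and $E_l$ are independent exponentials of mean 1. Let $h$ indicate that the system time of customer $j$ exceeds $x>0$. Hide the uniform that generates $E_j$ by inversion. The waiting time of customer $j$ is
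$$W(\theta)=\max_{0\le i<j}\ \sum_{l=j-i}^{j-1}(\theta E_l-A_{l+1}),$$
and $\bar h=\min\{1,\exp((W(\theta)-x)/\theta)\}$. The output is nondecreasing in the hidden uniform and in $\theta$. The function $\alpha$ is smooth, because $\theta$ can be moved into the service-time densities.

The function $\bar h$ is continuous and piecewise smooth. Its first two derivatives are bounded by a polynomial in $G=\sum_{l<j}E_l$, so A1 holds. A kink occurs only when a nonempty sum of consecutive terms $\theta E_l-A_{l+1}$ equals 0 or $x$. Given the $E_l$, such a sum has density at most 1. The conditional probability of a kink between $\theta$ and $\theta'$ is therefore at most a constant times $G|\theta-\theta'|$. It follows that
$$E\,|\bar h'(\theta)-\bar h'(\theta')|^2=O(|\theta-\theta'|).$$
So A3 holds with $r=3/2$, for an $L$ that depends on the model, and Corollary 1 applies.

If the program reports the indicator for each customer, averaging over customers gives an unbiased estimator for the derivative of the expected fraction of long system times. This is the third example of L'Ecuyer and Perron. The rate $n^{-1/2}$ is attained without using the formula for $\bar h$.

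## 6. Conclusion

When IPA applies, finite differences can replace the differentiation at no cost in the rate. For the bounded monotone programs studied here, replacing the integration in SPA has a cost, and (5) gives its exact order. The cost grows with the number of hidden uniforms, and it vanishes exactly when $r>1+d/2$. Hiding more inputs can only lower the variance of SPA. When the integral must be simulated, the guarantee instead worsens with each input that has to be hidden.

These are worst-case statements. The hard programs depend on $n$ and contain large random tables, and a particular model with more structure may allow faster convergence. We have assumed exact arithmetic and have not optimized the constants, which grow with $k$. Unbounded outputs and steady-state measures are not covered.
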